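# A Simple Streaming Algorithm for 2-Center With Outliers in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hatami and Zarrabi-Zadeh showed that a $(1.8+\varepsilon)$-approximation to the 2-center problem with $z$ outliers can be maintained over a stream of points in $d$ dimensions, using $O(d^3z^2+dz^4/\varepsilon)$ space and $\mathrm{poly}(d,z,1/\varepsilon)$ update and query time. We give a short, self-contained proof of this theorem, based on adding one discarding rule to the classical doubling algorithm. The proof yields factor $1.8$ in $O(dz)$ space. It applies unchanged to any fixed number of centers, and to any fixed factor greater than $\sqrt2$.

## 1 Introduction

In the $k$-center problem with $z$ outliers, we are given a set $P$ of points in $\mathbb{R}^d$, and we look for $k$ balls of a common radius, as small as possible, that leave at most $z$ points of $P$ uncovered. We consider the problem in the *data stream* model. The points arrive one by one, the memory may not grow with their number, and a solution for the points seen so far can be requested at any moment.

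Offline, Gonzalez [11] gave a 2-approximation without outliers, and Charikar *et al.* [8] gave a 3-approximation with outliers. For fixed $k$, Bădoiu *et al.* [4] obtained approximation schemes by enumerating small subsets of the input.

In streams without outliers, factor $2+\varepsilon$ is achievable for all $k$ [12, 16], and Kim and Ahn [15] achieved $1.8+\varepsilon$ for fixed $k$. For $k=1$, the algorithm of Agarwal and Sharathkumar [2] has factor $1.22$ [6], and was simplified by Halldórsson *et al.* [13]. Giliberti *et al.* [10] recently showed that the optimal threshold in this case is $2/\sqrt e$.

In streams with outliers, McCutchen and Khuller [16] obtained factor $4+\varepsilon$ for all $k$, and Zarrabi-Zadeh and Mukhopadhyay [18] gave an algorithm for $k=1$ that has factor $1.73$ when combined with [6]. For $k=2$, Hatami and Zarrabi-Zadeh [14, Theorem 16] obtained factor $1.8+\varepsilon$. Theirs is the only earlier proof of this result that we know of, and it runs two different algorithms. The first, for optimal balls that are far apart, is analyzed using centerpoints and calls the algorithms of [6, 18]. The second, for optimal balls that are close, simulates the algorithm of [15] for many guesses of the radius and of the positions of the outliers in the stream.

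**Our result** We prove the theorem of [14] with a single deterministic algorithm. The proof does not distinguish far from close balls, runs no parallel guesses, and assumes no earlier result on clustering. It also gives the stronger bounds shown in Table 1. The price is in the constants: the constant in the space bound and the exponent in the query time are very large. For $k=2$ and factor $1.8$, both are absolute constants.

| Problem | Approximation Factor | Space | Reference |
|---|---|---|---|
| 1-center | $1.73$ | $O(d^3z)$ | [6, 18] |
| 2-center | $1.8+\varepsilon$ | $O(d^3z^2+dz^4/\varepsilon)$ | [14] |
| 2-center | $1.8$ | $O(dz)$ | Theorem 8 |
| $k$-center, fixed $k$ | any constant $>\sqrt2$ | $O(dz)$ | Theorem 7 |

Table 1: Streaming algorithms with $z$ outliers and factor below 2 in high dimensions.

Our starting point is the doubling algorithm of Charikar *et al.* [7]. Ceccarello *et al.* [5] and de Berg *et al.* [9] showed that this algorithm, given enough memory, summarizes a stream of bounded doubling dimension accurately. The obstacle in high dimensions is that many points can be nearly equidistant. We observe that a point completing such a configuration can be thrown away, because any solution covering the other points nearly covers it too (Lemma 1). The points that remain obey a packing bound that does not depend on $d$ (Lemma 2).

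We have not seen this discarding rule elsewhere, but the other ingredients are known. The calculation in Lemma 1 is a form of the $\sqrt2$ estimate for enclosing balls [2, 13], written with means and variances as in [10]. We handle outliers by the peeling technique of Agarwal, Har-Peled, and Yu [1], which was used in streams by Agarwal and Yu [3]. Queries are answered by enumeration, as in [4], using Maurey's sampling argument [17]. We prove everything that we use.

## 2 Preliminaries

We write $\|pq\|$ for the distance between $p$ and $q$, and $B(c,r)$ for the closed ball with center $c$ and radius $r$. Two stream items count as different points even if their coordinates agree.

Throughout, $C$ is a set of $k$ centers in $\mathbb{R}^d$, not necessarily distinct. For a finite set $X$, let $r_z(X,C)$ be the smallest $r\ge0$ such that the balls $B(c,r)$, $c\in C$, cover all but at most $z$ points of $X$. We abbreviate $r_0(X,C)$ to $r(X,C)$. Adding points to $X$ cannot decrease these values. If $P$ is the set of points seen so far, the optimal radius is $r^*=\min_C r_z(P,C)$. A *$\lambda$-approximation* consists of centers $C$ and a radius $R$ with $r_z(P,C)\le R\le\lambda r^*$.

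As in [14], a point occupies $O(d)$ space, and a basic operation on points costs $O(d)$ time. Asymptotic bounds are written for $z\ge1$; for $z=0$, read $z$ as $1$.

The algorithm has one integer parameter $t\ge2$, which controls its accuracy. We regard $k$ and $t$ as constants, and set

$$\gamma=\frac{t}{t-1},\qquad \beta=\gamma\sqrt{2\gamma},\qquad h=\lceil\log_\gamma 8t\rceil,\qquad N=k(kt)^h .$$

**Observation 1.** *Let $m$ be the centroid of a set $X$ of $t$ points, and let $s^2=\frac1t\sum_{x\in X}\|xm\|^2$. Then $\frac1t\sum_{x\in X}\|xy\|^2=s^2+\|my\|^2$ for every point $y$.*

*Proof.* Expand the squared length of $(x-m)+(m-y)$ and sum over $x\in X$. The cross terms add up to zero. □

## 3 A Simple Algorithm for k-Center Without Outliers

We first show how to keep a constant number of stream points such that any $k$ congruent balls covering them cover the whole stream when expanded by a factor of $\beta\gamma$.

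We say that a set $T$ of $kt$ points *pins* a point $p$ if, for some $\ell>0$, the points of $T$ are pairwise at least $\ell$ apart and all lie in $B(p,\gamma\ell)$. The first lemma shows that a pinned point need not be stored.

**Lemma 1.** *If $T$ pins $p$, then for every $C$, the point $p$ is within distance $\beta\, r(T,C)$ of a center in $C$.*

*Proof.* Let $\rho=r(T,C)$. For some $c\in C$, the ball $B(c,\rho)$ contains a set $X$ of $t$ points of $T$. Define $m$ and $s$ as in Observation 1. Taking $y=p$ and $y=c$ there gives

$$s^2+\|mp\|^2\le(\gamma\ell)^2\qquad\text{and}\qquad s^2+\|mc\|^2\le\rho^2 .$$

Averaging the same identity over $y\in X$ gives

$$2s^2=\frac1{t^2}\sum_{x,y\in X}\|xy\|^2\ \ge\ \frac{t-1}{t}\,\ell^2=\frac{\ell^2}{\gamma}.$$

By the triangle inequality and the Cauchy–Schwarz inequality,

$$s\,\|pc\|\ \le\ \|mp\|\cdot s+s\cdot\|mc\|\ \le\ \sqrt{\|mp\|^2+s^2}\,\sqrt{s^2+\|mc\|^2}\ \le\ \gamma\ell\rho .$$

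Since $s\ge\ell/\sqrt{2\gamma}$, we get $\|pc\|\le\gamma\sqrt{2\gamma}\,\rho=\beta\rho$. □

The second lemma shows that a long list without pinned points is widely spread.

**Lemma 2.** *Let $S$ be a list of more than $N$ points, pairwise at least $\ell>0$ apart, in which no point is pinned by a set of points preceding it. Then $r(S,C)\ge4t\ell$ for every $C$.*

*Proof.* Select the last point $p$ of the list, delete all points in $B(p,\gamma\ell)$ from the list, and repeat until the list is empty. Each step deletes $p$ and at most $kt-1$ earlier points, since $kt$ of them would pin $p$. Hence at least $|S|/(kt)$ points are selected, and they are pairwise at least $\gamma\ell$ apart.

In their original order, the selected points again form a list in which no point is pinned by earlier ones. So we can apply the same procedure to them, with $\gamma\ell$ in place of $\ell$. After $h$ rounds, we have more than $N/(kt)^h=k$ points that are pairwise at least $\gamma^h\ell\ge8t\ell$ apart. Two of them lie in the same ball of radius $r(S,C)$, and thus $r(S,C)\ge4t\ell$. □

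**The Algorithm** We keep a list $S$, initially empty, and a threshold $\tau$, initially $0$. Algorithm 1 processes one point, and returns the set of points that it discards. Apart from line 1, it is a version of the doubling algorithm of [7].

**Algorithm 1** INSERT$(p)$

```
1: if some kt points of S pin p then return {p}
2: if p is within distance τ of a point of S then return {p}
3: append p to S
4: if |S| ≤ N then return ∅
5: τ ← 2ℓ, where ℓ is the smallest distance between two points of S
6: replace S by a maximal sublist with all pairwise distances greater than τ
7: return the points removed in line 6
```

For the analysis, let $A$ be the set of all points that have passed line 1, whether or not they are still stored. Note that $A$ only grows, and always contains $S$.

**Lemma 3.** *After every insertion:*

*(a) $|S|\le N$, the points of $S$ are pairwise more than $\tau$ apart, and none is pinned by a set of points preceding it in $S$;*

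*(b) every point of $A$ is within distance $2\tau$ of a point of $S$;*

*(c) $2t\tau\le r(A,C)$ for every $C$.*

*Proof.* All three statements hold initially. The tests in lines 1, 2, and 4 ensure that they are preserved by an insertion that does not reach line 5.

Suppose that line 5 is reached, and let $\tau_0$ be the old threshold. At this moment, $S$ has $N+1$ points and satisfies the rest of (a), as well as (b), with threshold $\tau_0$. In particular $\ell>\tau_0\ge0$, and the new threshold is $\tau=2\ell>2\tau_0$.

Invariant (a): Line 6 removes at least one point of the closest pair, so $|S|\le N$ afterwards. It enforces the separation, and removing points cannot cause a point to be pinned.

Invariant (b): Each point of $A$ is within distance $2\tau_0<\tau$ of a point of the old list. By maximality, that point is within distance $\tau$ of a point of the new list.

Invariant (c): The old list is contained in $A$, so Lemma 2 gives $r(A,C)\ge4t\ell=2t\tau$. □

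**Theorem 4.** *Algorithm 1 uses $O(d)$ space and $O(d)$ time per insertion. After a set $P$ has been inserted, $r(P,C)\le\beta\gamma\, r(S,C)$ for every $C$.*

*Proof.* By invariants (b) and (c),

$$r(A,C)\le r(S,C)+2\tau\le r(S,C)+r(A,C)/t,$$

and hence $r(A,C)\le\gamma\,r(S,C)$. Each point of $P\setminus A$ is pinned by a subset of $A$. Since $\beta\ge1$, Lemma 1 gives $r(P,C)\le\beta\,r(A,C)\le\beta\gamma\,r(S,C)$.

An insertion involves at most $N+1=O(1)$ points, whose pairwise distances are computed in $O(d)$ time. The rest takes constant time: line 1 tries every $kt$-subset of $S$, taking $\ell$ to be the smallest distance within the subset, and line 6 is a greedy scan. □

## 4 The k-Center Problem With Outliers

**The Algorithm** We arrange $z+1$ instances of Algorithm 1 in a chain. The stream is fed to instance $0$, and whatever an instance discards is fed to the next one. The points discarded by instance $z$ are forgotten. Let $S_j$ be the list of instance $j$, and let $U=S_0\cup\dots\cup S_z$.

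**Algorithm 2** UPDATE$(p)$

```
1: D ← {p}
2: for j ← 0, …, z do
3:     insert the points of D into instance j, one at a time
4:     D ← the set of all points returned by these insertions
```

**Lemma 5.** *After every update, $r_z(P,C)\le\beta\gamma\,r_z(U,C)$ for every $C$.*

*Proof.* Let $\rho=r_z(U,C)$. At most $z$ points of $U$ are farther than $\rho$ from $C$. The $z+1$ lists are disjoint, so some list $S_j$ contains none of these points, that is, $r(S_j,C)\le\rho$. Every point of $P\setminus U$ has passed through the entire chain, and so was inserted into instance $j$. By Theorem 4, it is within distance $\beta\gamma\rho$ of $C$. Therefore, at most $z$ points of $P$ are farther than $\beta\gamma\rho$ from $C$. □

**Answering Queries** It remains to find good centers for the stored set $U$. A *$t$-average* of a set is the centroid of $t$ of its points, with repetitions allowed. The next lemma is Maurey's argument [17].

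**Lemma 6.** *If a nonempty finite set $Q$ lies in a ball $B(c,r)$, then $Q\subseteq B\big(m,(1+1/\sqrt t)\,r\big)$ for some $t$-average $m$ of $Q$.*

*Proof.* Projecting $c$ onto the convex hull of $Q$ does not increase its distance to any point of $Q$. So we may assume that $c$ lies in this hull, and is therefore the expectation of a random point $x$ of $Q$. Let $m$ be the centroid of $t$ independent copies of $x$. Then $\mathbb{E}\|mc\|^2=\frac1t\,\mathbb{E}\|xc\|^2\le r^2/t$. Hence $\|mc\|\le r/\sqrt t$ for some outcome, and the triangle inequality completes the proof. □

**Algorithm 3** QUERY

```
1: for each k-tuple C of t-averages of U do
2:     compute r_z(U, C), and remember the C with the smallest value
3: return this C, with radius R = βγ · r_z(U, C)
```

**Theorem 7.** *For fixed $k\ge1$ and $t\ge2$, Algorithms 2 and 3 maintain a $\lambda_t$-approximation to $k$-center with $z$ outliers, where*

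$$\lambda_t=\sqrt2\left(\frac t{t-1}\right)^{5/2}\left(1+\frac1{\sqrt t}\right).$$

*They use $O(dz)$ space, $O(dz^2)$ worst-case update time, and $O(dz^{kt+1})$ query time. The factor $\lambda_t$ tends to $\sqrt2$ as $t$ grows.*

*Proof.* We may assume that $P$, and hence $U$, is nonempty. By Lemma 5, the output satisfies $r_z(P,C)\le R$.

To bound $R$, note that the $k$ optimal balls for $P$ cover all but at most $z$ points of $U$. For each optimal ball $B$ that meets $U$, take the $t$-average given by Lemma 6 for $Q=U\cap B$. For each other optimal ball, take any $t$-average of $U$. The resulting tuple $C'$ is examined by Algorithm 3, and satisfies $r_z(U,C')\le(1+1/\sqrt t)\,r^*$. Therefore,

$$R\le\beta\gamma\,(1+1/\sqrt t)\,r^*=\lambda_t r^* .$$

We have $|U|\le(z+1)N=O(z)$. An update moves only the new point and points of $U$, and each of them enters each instance at most once. So it takes $O(dz)$ space and $O(dz^2)$ time. A query examines $|U|^{kt}$ tuples, one at a time, reusing the same space. The value $r_z(U,C)$ is the $(z+1)$-th largest distance from a point of $U$ to $C$, or $0$ if $|U|\le z$. It is found in $O(dz)$ time by linear-time selection. □

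Now take $k=2$ and $t=36$. Since $(36/35)^{5/2}<(36/35)^3<1.089$, we have $\lambda_{36}<1.415\cdot1.089\cdot\frac76<1.8$. This choice does not depend on $d$, $z$, or $\varepsilon$, and gives our main result.

**Theorem 8.** *A $1.8$-approximation to 2-center with $z$ outliers can be maintained deterministically over a stream of points in $\mathbb{R}^d$, using $O(dz)$ space, $O(dz^2)$ update time, and $O(dz^{73})$ query time. In particular, for every $\varepsilon>0$, a $(1.8+\varepsilon)$-approximation can be maintained in $O(d^3z^2+dz^4/\varepsilon)$ space and $\mathrm{poly}(d,z,1/\varepsilon)$ update and query time.*

## 5 Conclusions

We derived the theorem of Hatami and Zarrabi-Zadeh from the doubling algorithm and one additional discarding rule. The argument also covers every fixed $k\ge3$, an extension asked for in [14].

We have not tried to optimize the constants. The parameters of Theorem 8 give $N=2\cdot72^{202}$, so the algorithm is not practical as it stands. It would be interesting to find an equally short proof with small constants, and to determine whether a factor below $\sqrt2$ is achievable for 2-center with outliers in $\mathrm{poly}(d,z)$ space.
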